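\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf
Exact Directed Topology Learning in a Network of Cyclostationary Processes with Arbitrary Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Power grids, buildings and biological systems are often driven by inputs with periodic statistics, and their interconnections must be inferred from recorded time series. Existing guarantees for such inputs give the undirected topology, require uncorrelated inputs, and fail on an exceptional set of parameters. In this article, we prove that the output correlations of a stable or consensus-type network determine its directed graph and all edge transfer functions, with no exceptional parameters. The inputs need not be periodic, and the nonstationary ones may share arbitrary stationary correlations. We also characterize which inputs must be nonstationary when stationary correlations are unrestricted. The method rests on a linear equation for the filter that extracts the contribution of one input. For stable networks with Gaussian inputs, it leads to a convex algorithm that recovers an $m$-node graph from $O(T+\log m)$ consecutive samples without knowing the period $T$, under fixed bounds on gains, memory and signal strength. Two Resistor-Capacitor networks on which the earlier test fails illustrate the results.
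\end{abstract}

\section{INTRODUCTION}
Many engineered and natural systems consist of simple dynamical units coupled through a graph, and monitoring or controlling them begins with finding that graph. Active methods do so by intervening, for example by grounding nodes \cite{shahrampour}. Passive methods use only the signals recorded in normal operation. This article concerns passive methods for networks whose unmeasured inputs are not stationary. Daily load cycles and rotating machinery are typical sources of such inputs.

For wide sense stationary (WSS) and mutually uncorrelated inputs, the Wiener filter reveals the moral graph \cite{materassi}. Its phase removes the spurious links outside an exceptional set of parameters \cite{talukdar}, and a regularized version needs a number of samples logarithmic in the network size \cite{doddi22}. For minimum phase networks driven by white noise, spectral factorization determines the directed graph \cite{hayden}. Spatially correlated inputs are treated in \cite{veedu} under structural conditions that permit a sparse plus low rank decomposition.

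Doddi, Talukdar, Deka and Salapaka \cite{doddi19} consider uncorrelated cyclostationary inputs. They lift the data to a vector WSS process and prove that the block of the inverse power spectral density (PSD) belonging to a pair of strict two-hop neighbors is positive semi-definite. Their algorithm deletes every link with this property, so it is exact only if no true edge has it. The sequel \cite{doddi20} bounds the failures by a set of measure zero, and treats complex weights and trees with hidden nodes. The exceptional set contains ordinary RC circuits, as Section IV shows. Neither article recovers directions or allows correlated inputs or sensor noise in a general graph.

In this article we strengthen the guarantee of \cite{doddi19} as follows.
\begin{itemize}
\item The directed graph and every edge transfer function are determined, with no exceptional parameters and no sign condition. Periodicity is not needed, and nonstationary inputs may have arbitrary stationary cross-correlations (Theorem \ref{thm:main}).
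\item If stationary cross-correlations are allowed between all inputs, a network is identifiable if and only if no input is stationary (Theorem \ref{thm:sharp}). With known node orders and generic parameters, a strongly connected network needs exactly two nonstationary inputs (Theorem \ref{thm:two}).
\item A convex algorithm recovers the directed graph from a single record whose length is logarithmic in the network size (Theorem \ref{thm:sample}).
\end{itemize}

Several ideas used here have precedents. It is classical that cyclic statistics are blind to stationary noise \cite{gardner}, and they have been used for source separation \cite{abed}. In static models with feedback, changes of variance identify the coefficients \cite{rigobon}, even with hidden confounders \cite{backshift}. The result of \cite{backshift} is the closest in spirit to ours. It requires that no two inputs change proportionally, whereas here all inputs may have identical statistics. Our linear equation is a dynamic counterpart of the equations $A_iZ=Z'A_i$ used for joint block diagonalization in \cite{cailiu}. The new step is that causality and one normalization force its solution to be unique.

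Section II sets up the model. Section III contains the identifiability theorems, the algorithm and its analysis. Section IV works out two examples, and Section V concludes. Three technical lemmas are proved in the Appendix.

\subsection*{\bf Notation:}
\noindent
$A'$, $A^*$ : transpose and conjugate transpose of $A$\\
$\ee_k$ : the $k$th unit vector, and $D_k:=\ee_k\ee_k'$\\
$z^{-1}$ : the unit delay, and $\iota:=\sqrt{-1}$\\
$\|f\|_\infty$ : maximum of $|f|$ on the unit circle

\section{Linear Dynamical System with nonstationary inputs}
\subsection{Cyclostationary and Nonstationary Processes}
All processes are real, have zero mean and finite variance, and are indexed by $\mathbb Z$. The correlation of a vector process $x$ is $R_x(s,t):=\mathbb E[x(s)x(t)']$. A function $K$ on $\mathbb Z^2$ is called a \emph{kernel}. It is \emph{Toeplitz} if it depends only on $s-t$, and it has \emph{short memory} if
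\[
\sum_{\tau}\sup_t|K(t+\tau,t)|<\infty .
\]
A process is \emph{stationary} if its correlation is Toeplitz, and \emph{nonstationary} otherwise. It is cyclostationary with period $T$ if $R_x(s+T,t+T)=R_x(s,t)$. If the least period exceeds one, the process is nonstationary.

\subsection{Network Model}
Consider $m\ge2$ nodes, indexed by $V:=\{1,\dots,m\}$, with
\begin{equation}\label{eq:ode}
\sum_{n=0}^{l_i}a_{n,i}\frac{d^nx_i}{dt^n}=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i .
\end{equation}
The parameters are real, $l_i\geq1$ and $a_{l_i,i}\ne0$. In \cite{doddi19}, $a_{0,i}=0$ and $b_{ij}\ge0$. Let $Q(\zeta)$ be the matrix with off-diagonal entries $-b_{ij}$ and diagonal entries $S_i(\zeta):=\sum_na_{n,i}\zeta^n+\sum_{j\neq i}b_{ij}$. As in \cite{doddi19}, we discretize with the bilinear transform $\zeta=\frac{2}{\Delta t}\frac{1-z^{-1}}{1+z^{-1}}$. Multiplying row $i$ by $(1+z^{-1})^{l_i}$ gives
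\begin{equation}\label{eq:model}
M(z)x=u,
\end{equation}
where $M$ is a polynomial matrix in $z^{-1}$ and $u_i=(1+z^{-1})^{l_i}p_i$.

By a \emph{model} we mean any real polynomial matrix $M$ in $z^{-1}$ together with processes $x,u$ satisfying (\ref{eq:model}), whether or not it comes from (\ref{eq:ode}). Its edge transfer functions are $h_{ij}:=-M_{ij}/M_{ii}$ for $i\neq j$, collected in a matrix $H$ with zero diagonal. For (\ref{eq:ode}), $h_{ij}=b_{ij}/S_i$. The graph has the edge $j\to i$ when $h_{ij}\ne0$.

Write $G:=M^{-1}$, and write $R_{ij}$ for the entries of $R_u$. Let $\mathcal C$ be the set of nodes with nonstationary input, and put $\mathcal S:=V\setminus\mathcal C$. A node $j$ is \emph{unconfounded} if $R_{ij}=0$ for all $i\ne j$, and $\mathcal U$ is the set of such nodes. None of these sets is assumed known. We use three assumptions.
\begin{itemize}
\item[(A1)] $M(-1)$ is diagonal and invertible, and $\det M(z)\ne0$ whenever $1\le|z|\le\infty$ and $z\ne1$.
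\item[(A2)] Every $R_{ij}$ has short memory, and $R_{ij}$ is Toeplitz for $i\ne j$.
\item[(A3)] Every node in $\mathcal S$ is unconfounded, and the PSD of its input is positive almost everywhere.
\end{itemize}
A model satisfying (A1) is \emph{stable} if also $\det M(1)\neq0$ and $x$ is the output of the causal filter $G$ driven by $u$.

\begin{remark}
For (\ref{eq:ode}), the first part of (A1) is automatic. The second says that every mode other than $\zeta=0$ decays. By Gershgorin's theorem it holds for all RC and first order consensus networks. A condition of this kind is not stated in \cite{doddi19}, but stability is assumed in \cite{talukdar,doddi20}, and the condition cannot simply be dropped. Indeed, $Q=(\zeta+1)I$ and $Q=\zeta I-\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ have the same $Q^*Q$ on the imaginary axis, and hence the same output PSD under unit white inputs.
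\end{remark}

\begin{remark}
Uncorrelated cyclostationary inputs with summable correlations and positive spectra, as in \cite{doddi19}, satisfy (A2) and (A3). If all inputs are nonstationary, we may add to $u$ any short memory WSS vector process $v$ uncorrelated with $u$. We may also observe $x+v$ in place of $x$, since $M(x+v)=u+Mv$. Thus stationary hidden causes and sensor noise of any strength and rank are covered.
\end{remark}

\subsection{Filtering of Correlation Kernels}
In place of lifting, we let Laurent polynomials in two variables act on kernels by
\[
(z^{-a}w^{-b}K)(s,t):=K(s-a,t-b).
\]
Then $R_u=M(z)R_xM(w)'$. The operator $\nabla:=1-z^{-1}w^{-1}$ annihilates exactly the Toeplitz kernels. Under (A2), $\nabla R_u$ is therefore diagonal, and its nonzero entries are indexed by $\mathcal C$.

We also use coefficients that are sums of products $f(z)g(w)$ of rational functions. An identity with such coefficients is said to hold if it holds after multiplication by $\chi(z)\chi(w)$, for some nonzero polynomial $\chi$ that clears the denominators. This is localization of a module, so the usual rules of matrix algebra apply.

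\begin{lemma}\label{lem:ann}
Let $K\ne0$ be a scalar short memory kernel, and suppose $q(z,w)K=0$. Then $q(z,\lambda/z)\equiv0$ for some $\lambda$ with $|\lambda|=1$. If $K$ is not Toeplitz, one can take $\lambda\ne1$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}
In particular, a nonzero rational function of one variable never annihilates a nonzero short memory kernel.

\section{Learning the directed structure from time series}
The objects we recover are the filters
\[
\Pi_k:=GD_kM,\qquad k\in V .
\]
In a stable model, $\Pi_kx$ is the part of $x$ caused by $u_k$. Row $k$ of $\Pi_k$ is a multiple of row $k$ of $M$, and $\Pi_k(-1)=D_k$. Hence
\begin{equation}\label{eq:readoff}
h_{kj}=-(\Pi_k)_{kj}/(\Pi_k)_{kk},\qquad j\neq k.
\end{equation}

\subsection{Reconstruction of the Directed Graph}
Let $\mathcal F$ be the ring of real rational functions whose poles on the Riemann sphere lie in $\{|z|<1\}\cup\{1\}$. Let $\mathcal X_k$ be the set of $X\in\mathcal F^{m\times m}$ with $X(-1)=D_k$. Under (A1), $\Pi_k\in\mathcal X_k$. Consider the linear equations
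\begin{align}
X(z)R_x&=R_xX(w)',\label{eq:full}\\
X(z)\nabla R_x&=\nabla R_xX(w)'.\label{eq:diff}
\end{align}
The first implies the second. For $X\in\mathcal X_k$, put $Z:=MXG$, which also lies in $\mathcal X_k$. Multiplying by $M(z)$ on the left and $M(w)'$ on the right shows that each equation is equivalent to the same equation with $(Z,R_u)$ in place of $(X,R_x)$.

\begin{lemma}\label{lem:col}
Assume (A1) and (A2). Then $\Pi_k$ solves (\ref{eq:diff}). If $X\in\mathcal X_k$ solves (\ref{eq:diff}), then $MXG\,\ee_j=D_k\ee_j$ for every $j\in\mathcal C$.
\end{lemma}
\begin{proof}
The matrix $D_k$ commutes with $\nabla R_u=\diag(\Delta_1,\dots,\Delta_m)$, which gives the first claim. It also shows that $Y:=MXG-D_k$ satisfies $Y(z)\nabla R_u=\nabla R_uY(w)'$. Moreover $Y(-1)=0$.

Fix $j\in\mathcal C$ and any $i$, possibly equal to $j$. Put $a:=Y_{ij}$ and $b:=Y_{ji}$. The entries $(i,j)$ and $(j,i)$ read
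\begin{equation}\label{eq:pair}
a(z)\Delta_j=b(w)\Delta_i,\qquad b(z)\Delta_i=a(w)\Delta_j .
\end{equation}
For $g:=ab\in\mathcal F$ we obtain
\[
g(z)\Delta_j=b(z)b(w)\Delta_i=g(w)\Delta_j .
\]
The kernel $\Delta_j$ is nonzero and has short memory. It is not Toeplitz, since otherwise some diagonal of $R_{jj}$ would be an unbounded arithmetic progression. By Lemma \ref{lem:ann}, $g(z)=g(\lambda/z)$ for some $\lambda\ne1$ on the unit circle.

The poles of $g(z)$ lie in $\{|z|<1\}\cup\{1\}$, and those of $g(\lambda/z)$ lie in $\{1<|z|\le\infty\}\cup\{\lambda\}$. These sets are disjoint, so $g$ is constant, and $g=g(-1)=0$. Thus $a=0$ or $b=0$. If $b=0$, then $a(z)\Delta_j=0$ by (\ref{eq:pair}), and again $a=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a model satisfying (A1)--(A3).
\begin{enumerate}
\item Equation (\ref{eq:full}) has a solution $X\in\mathcal X_k$ with $\tr X^2$ finite at $z=1$ if and only if $k\in\mathcal U$. The only such solution is $\Pi_k$.
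\item If $k\notin\mathcal U$, then $\Pi_k$ is the only solution $X\in\mathcal X_k$ of (\ref{eq:diff}) with $X\Pi_j=0$ for all $j\in\mathcal U$.
\end{enumerate}
Consequently, any two models that satisfy (A1)--(A3) and have the same $R_x$ have the same directed graph and the same $H$.
\end{theorem}
\begin{proof}
1) The filter $\Pi_k$ solves (\ref{eq:full}) exactly when $D_kR_u=R_uD_k$, that is, when $k\in\mathcal U$. Also $\tr\Pi_k^2=1$. It remains to show that any solution $X$ as in the statement has $Z=D_k$.

By Lemma \ref{lem:col}, the columns of $Z$ indexed by $\mathcal C$ are those of $D_k$. Let $i\in\mathcal C$ and $j\in\mathcal S$. By (A3), the entry $(i,j)$ of $Z(z)R_u=R_uZ(w)'$ is
\[
Z_{ij}(z)R_{jj}=\sum_{l\in\mathcal C}Z_{jl}(w)R_{il}=0 .
\]
So $Z_{ij}=0$, and only the block on $\mathcal S\times\mathcal S$ is left.

For $i,j\in\mathcal S$, let $\phi_i,\phi_j$ be the input PSDs. The entry $(i,j)$ gives $Z_{ij}\phi_j=\overline{Z_{ji}}\,\phi_i$ almost everywhere on the unit circle. There we have
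\begin{equation}\label{eq:pos}
g_{ij}:=Z_{ij}Z_{ji}=|Z_{ji}|^2\phi_i/\phi_j\ \ge0 .
\end{equation}
The sum of the $g_{ij}$ differs by a constant from $\tr Z^2=\tr X^2$, which is bounded on the circle. Hence no $g_{ij}$ has a pole at $1$. Since $g_{ij}$ is real on the circle, $g_{ij}(z)=g_{ij}(1/z)$. It therefore has no poles and equals its value at $-1$. For $i\ne j$ this value is zero, and (\ref{eq:pos}) gives $Z_{ji}=0$. For $i=j$, $Z_{jj}^2$ is constant, so $Z_{jj}=Z_{jj}(-1)$. Thus $Z=D_k$.

2) The filter $\Pi_k$ satisfies the conditions, because $\Pi_k\Pi_j=0$ for $j\ne k$. For any $X$ satisfying them, $Z\ee_j=0=D_k\ee_j$ for $j\in\mathcal U$. Lemma \ref{lem:col} gives $Z\ee_j=D_k\ee_j$ for $j\in\mathcal C$. By (A3), $\mathcal U\cup\mathcal C=V$, so $Z=D_k$.

Parts 1 and 2 describe $\mathcal U$ and all the $\Pi_k$ in terms of $R_x$ alone. The last claim follows from (\ref{eq:readoff}).
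\end{proof}

\begin{remark}
For a stable model one may restrict $X$ to have no pole at $1$. The trace condition then disappears and both problems are linear. The theorem needs no knowledge of the degree of $M$, and no lower bound on the spectra of the nonstationary inputs.
\end{remark}

\subsection{Which Inputs Must Be Nonstationary}
We now drop (A3), so that stationary correlations are unrestricted. A model is \emph{identifiable} in a class if every model of the class with the same $R_x$ has the same $H$.

Suppose two models with matrices $M$ and $\tilde M$ satisfy (A1) and (A2) and have the same $R_x$. By Lemma \ref{lem:col} for the second model, $\tilde\Pi_k$ solves (\ref{eq:diff}). The same lemma for the first model gives $\tilde\Pi_kG\ee_j=0$ for $j\in\mathcal C\setminus\{k\}$. Equivalently,
\begin{equation}\label{eq:compare}
(\tilde MG)_{kj}=0\qquad\text{for all }j\in\mathcal C\setminus\{k\}.
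\end{equation}

\begin{theorem}\label{thm:sharp}
In the class of all models satisfying (A1) and (A2), a model is identifiable if and only if $\mathcal C=V$.
\end{theorem}
\begin{proof}
If $\mathcal C=V$, then $\tilde MG$ is diagonal by (\ref{eq:compare}), so $\tilde H=H$. If $j\in\mathcal S$, choose $i\ne j$ and put
\[
\tilde M:=\big(I+(1+z^{-1})\ee_i\ee_j'\big)M,\qquad\tilde u:=\tilde Mx .
\]
The determinant and the value at $-1$ are unchanged, so (A1) holds. The only new input is $\tilde u_i=u_i+(1+z^{-1})u_j$. Its correlation with $u_l$, $l\neq i$, is $R_{il}+(1+z^{-1})R_{jl}$, which is Toeplitz even for $l=j$. So (A2) holds. Since the rows of $M$ are independent, row $i$ of $\tilde M$ is not proportional to row $i$ of $M$. Hence $\tilde H\ne H$.
\end{proof}

If the edge $j\to i$ was absent, this construction creates it. Far fewer nonstationary inputs suffice when the model is known to have the form (\ref{eq:ode}) with given orders. The proof below links identifiability to controllability, as is done for measured inputs in \cite{waarde}, and uses a structural controllability argument in the manner of \cite{lin}. Every node counts as reachable from itself.

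\begin{theorem}\label{thm:two}
Consider the class of models (\ref{eq:ode}) with given orders $l_1,\dots,l_m$ that satisfy (A1) and (A2). Fix the graph and the set $\mathcal C$ of the true model.
\begin{enumerate}
\item Suppose that $j$ is reachable from $\mathcal C\setminus\{k\}$ whenever $j\ne k$. Then the model is identifiable in the class for all parameters outside a null set that does not depend on the inputs.
\item Otherwise, no stable model with this graph and this $\mathcal C$ is identifiable in the class.
\end{enumerate}
For a strongly connected graph, the condition is $|\mathcal C|\ge2$.
\end{theorem}
\begin{proof}
1) Scale the equations so that $a_{l_i,i}=1$. Fix $k$, put $\mathcal C_k:=\mathcal C\setminus\{k\}$, and let $W\supseteq V\setminus\{k\}$ be the set reachable from $\mathcal C_k$. Let $P(\zeta)$ be the submatrix of $Q(\zeta)$ with rows $W\setminus\mathcal C_k$ and columns $W$. We claim that, for almost all parameters, $P(\zeta)$ has full row rank at every $\zeta\in\mathbb C$. We may assume that $P$ has at least one row.

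We first give one parameter value with this property. Choose a directed forest spanning $W$ with root set $\mathcal C_k$. Give the forest edge entering $i$ the weight $i^{l_i}$, and set all other free parameters to zero. For a non-root $i$, the zeros of $S_i=\zeta^{l_i}+i^{l_i}$ have modulus $i$. So at most one of these polynomials vanishes at a given $\zeta$. The rows of $P$ correspond to the forest edges. The rows in a nontrivial dependency would form a subforest, which has at least two vertices of degree one. In the column of such a vertex $i$ only one of these rows has an entry, and this entry must vanish. It cannot be an edge weight, so it is $S_i(\zeta)$. Two of the polynomials would then vanish, a contradiction.

The principal minor $\delta_0(\zeta)$ of $Q$ on $W\setminus\mathcal C_k$ is monic of fixed degree. At the value just constructed, some real linear combination $\delta_1$ of the maximal minors of $P$ has no zero in common with $\delta_0$. With the coefficients of this combination fixed, the resultant of $\delta_0$ and $\delta_1$ is a nonzero polynomial in the parameters. The claim holds off its zero set. The same argument works if all $a_{0,i}$ are fixed at zero.

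Now exclude these zero sets for every $k$, and let $\tilde Q$ belong to another model of the class with the same $R_x$. Let $\rho$ be row $k$ of $\tilde Q-Q$, restricted to the columns $W$, and put $v:=\rho\,Q_{WW}^{-1}$. No edge leaves $W$, so the columns of $Q^{-1}$ indexed by $W$ are those of $Q_{WW}^{-1}$ padded with zeros. By (\ref{eq:compare}), $v$ vanishes on $\mathcal C_k$. Hence $v_{W\setminus\mathcal C_k}P=\rho$ is a polynomial, and by the claim $v$ has no finite pole. Also $\deg\rho_j<l_j$ and $Q_{WW}=(I+o(1))\diag(\zeta^{l_j})$ as $\zeta\to\infty$, so $v\to0$. Thus $v=0$ and $\rho=0$.

If $W=V$, the two models have the same row $k$. If $W=V\setminus\{k\}$, node $k$ has no parent in the true model, and $\rho=0$ shows that it has none in the other. In both cases $H$ and $\tilde H$ agree in row $k$.

2) Let $j\ne k$ be unreachable from $\mathcal C\setminus\{k\}$. Put $\tilde Q:=Q-\epsilon\,\ee_k\ee_j'$, which raises $b_{kj}$ and lowers $a_{0,k}$ by $\epsilon$. For small $\epsilon>0$ this model is stable, and $\tilde H\neq H$. It has the same $x$ if $u_k$ is replaced by $u_k-\epsilon(1+z^{-1})^{l_k}x_j$. The correlation of $x_j$ with $u_i$, $i\ne k$, is $\sum_lG_{jl}(z)R_{li}$. A term can fail to be Toeplitz only if $l=i\in\mathcal C$, and then $G_{ji}=0$. So (A2) is preserved.
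\end{proof}

\subsection{Directed Topology Learning Algorithm}
We now turn Theorem \ref{thm:main} into an estimator that uses one record $x(1),\dots,x(N)$. Fix $r>1$. For a matrix Laurent series $A=\sum_nA_nz^{-n}$, put
\[
\nn{A}:=\max_{i,j}\sum_n|A_n(i,j)| .
\]
Let $\|A\|_r$ be the largest row or column sum of the matrix with entries $\sum_nr^{|n|}|A_n(i,j)|$, and let $\|A\|_1$ be the same quantity with $r=1$. These two norms are submultiplicative, and $\nn{ABF}\le\|A\|_1\nn{B}\|F\|_1$.

From now on $\lambda$ ranges over the $N$th roots of unity. For the $\lambda$ under discussion, write $A^\#(z):=A(\lambda/z)'$. This operation reverses products and preserves all three norms. For a kernel $K$, define
\[
\mathcal P^\lambda K:=\frac1N\sum_{s,t=1}^NK(s,t)\,z^{t-s}\lambda^{-t}.
\]
Let $\hat\Phi^\lambda$ be this sum for $K(s,t)=x(s)x(t)'$, restricted to $|s-t|\le L$. Define the residual
\[
\mathcal R_\lambda(X):=\nn{X\hat\Phi^\lambda-\hat\Phi^\lambda X^\#}.
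\]
Given $\Gamma\geq1$, let $\mathcal X_k^L$ be the set of real $X=\sum_{n=0}^LX_nz^{-n}$ with $X(-1)=D_k$ and $\|X\|_r\le\Gamma^2$. Pairing an entrywise residual with an $\ell_1$ constraint is an idea from precision matrix estimation \cite{clime}. Each minimization in Algorithm \ref{alg} is a second order cone program of size polynomial in $m$, $N$ and $L$.

\begin{algorithm}
\caption{Learning the directed graph from one record}\label{alg}
\textbf{Input:} $x(1),\dots,x(N)$, bounds $r,\Gamma,\beta$, tolerance $\eta$.\\
\textbf{Output:} Directed edge set $\hat{\mathcal E}$.
\begin{algorithmic}[1]
\State $L\gets\lceil\log(1/\eta)/\log r\rceil$, $\hat{\mathcal U}\gets\emptyset$; compute all $\hat\Phi^\lambda$
\ForAll{$k\in V$}
\State $\hat\Pi_k\gets$ a minimizer of $\max_\lambda\mathcal R_\lambda(X)$ over $\mathcal X_k^L$
\State Add $k$ to $\hat{\mathcal U}$ if the minimum is at most $\sqrt\eta$
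\EndFor
\ForAll{$k\notin\hat{\mathcal U}$}
\State $\hat\Pi_k\gets$ a minimizer over $\mathcal X_k^L$ of the largest of the numbers $\mathcal R_\lambda(X)$, $\lambda\ne1$, and $\nn{X\hat\Pi_j}$, $j\in\hat{\mathcal U}$
\EndFor
\State $\hat{\mathcal E}\gets\{j\to k:\ j\ne k,\ \nn{\hat\Pi_k\ee_j}>\beta/(2\Gamma)\}$
\end{algorithmic}
\end{algorithm}

The quantitative assumptions are as follows, with $\beta,\gamma\in(0,1]$.
\begin{itemize}
\item[(B1)] The model is stable and satisfies (A2), the inputs are jointly Gaussian, $\|M\|_r\le\Gamma$, $\|G\|_r\le\Gamma$, and $\sum_\tau r^{|\tau|}\sup_t|R_{ij}(t+\tau,t)|\le\Gamma$ for all $i,j$.
\item[(B2)] For each $j$ there is a $\lambda$ with $\nn{\mathcal P^\lambda R_{jj}}\ge\gamma$, where $\lambda=1$ is allowed only if $j\in\mathcal U$.
\item[(B3)] $\nn{M_{kj}}\ge\beta$ for every edge $j\to k$.
\end{itemize}
The bound on $R_u$ is entrywise, so one disturbance may act on all nodes. Below, $C$ and $c$ denote positive constants that depend only on $r$ and may change between occurrences. Put $\Psi^1:=\mathcal P^1R_u$, and for $\lambda\ne1$ let $\Psi^\lambda$ be the diagonal part of $\mathcal P^\lambda R_u$. The next two lemmas are proved in the Appendix.

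\begin{lemma}\label{lem:prod}
If $f,g$ are scalar and $\|f\|_r,\|g\|_r\le1$, then $\nn{f}\le C\|f\|_\infty^{1/2}$ and $\nn{f}\nn{g}\le C\nn{fg}^c$.
\end{lemma}

\begin{lemma}\label{lem:est}
Assume (B1), $0<\delta<1$, $0<\eta\le c$ and $N\ge\eta^{-3}\log(2m/\delta)$. With probability at least $1-\delta$,
\[
\nn{\hat\Phi^\lambda-G\Psi^\lambda G^\#}\le C\Gamma^3\eta\quad\text{for all }\lambda .
\]
\end{lemma}

\begin{theorem}\label{thm:sample}
For each $r>1$ there is a $\kappa$ with the following property. Assume (B1)--(B3), $0<\delta<1$, and
\[
0<\eta\le\Big(\frac{\beta\gamma}{2\Gamma}\Big)^{\kappa},\qquad N\ge\eta^{-3}\log\frac{2m}{\delta}.
\]
With probability at least $1-\delta$, we have $\nn{\hat\Pi_k-\Pi_k}\le\eta^{2/\kappa}$ for all $k$, and Algorithm \ref{alg} returns exactly the directed edge set.
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:est}. Call a number \emph{small} if it is at most $(2\Gamma/\gamma)^C\eta^c$, and call a series $A$ small if $\nn A$ is. The constants will change only a fixed number of times. Every scalar series to which Lemma \ref{lem:prod} is applied below has $\|\cdot\|_r\le(2\Gamma)^C$. After rescaling, that lemma gives the first of two rules.
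\begin{itemize}
\item[(R1)] If $fq$ is small and $\nn q\ge\gamma$, or if $ff^\#$ is small, then $f$ is small.
\item[(R2)] If $g=\sum_{n\ge0}g_nz^{-n}$ and $g(-1)=0$, then $\nn g\le\nn{g-g^\#}$.
\end{itemize}
Rule (R2) holds because $\nn{g-g^\#}=2\sum_{n\ge1}|g_n|$ and $|g_0|\le\sum_{n\ge1}|g_n|$.

\emph{Step 1: a feasible point.} Form $\bar\Pi_k$ from $\Pi_k$ by deleting the terms with $n>L$ and adding their value at $z=-1$ to the constant term. Then $\bar\Pi_k\in\mathcal X_k^L$ and $\|\bar\Pi_k-\Pi_k\|_1\le2\Gamma^2\eta$. For any $X$, with $Z=MXG$ and $\Phi:=G\Psi^\lambda G^\#$,
\begin{equation}\label{eq:conj}
X\Phi-\Phi X^\#=G(Z\Psi^\lambda-\Psi^\lambda Z^\#)G^\# .
\end{equation}
If $\lambda\ne1$ or $k\in\mathcal U$, then $D_k$ commutes with $\Psi^\lambda$, so (\ref{eq:conj}) vanishes at $X=\Pi_k$. Since $\nn\Phi\le\Gamma^3$, in these cases
\begin{equation}\label{eq:feas}
\mathcal R_\lambda(\bar\Pi_k)\le C\Gamma^5\eta\le\sqrt\eta
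\end{equation}
for $\kappa$ large. In particular $\mathcal U\subseteq\hat{\mathcal U}$.

For Steps 2 and 3, let $X\in\mathcal X_k^L$ and $Y:=MXG-D_k$. Then $Y$ is causal, $Y(-1)=0$ and $\|Y\|_r\le2\Gamma^4$. Fix a node $j$, take $\lambda$ from (B2), and put $q:=\Psi^\lambda_{jj}$. We show that \emph{if $\mathcal R_\lambda(X)$ is small, then $Y\ee_j$ is small}. Column $j$ of $D_k\Psi^\lambda-\Psi^\lambda D_k$ is zero. So by (\ref{eq:conj}), column $j$ of $Y\Psi^\lambda-\Psi^\lambda Y^\#$ is small. If $\lambda\ne1$, the whole matrix is small.

\emph{Step 2: the case $\lambda\ne1$.} For any $i$, put $a:=Y_{ij}$, $b:=Y_{ji}$, $p:=\Psi^\lambda_{ii}$ and $g:=ab$. The entries $\varepsilon_1:=aq-pb^\#$ and $\varepsilon_2:=bp-qa^\#$ are small, and
\[
(g-g^\#)q=b\varepsilon_1+b^\#\varepsilon_2,\qquad aa^\#q=gp-a\varepsilon_2 .
\]
By the first identity, (R1) and (R2), $g$ is small. By the second identity and two uses of (R1), $a$ is small.

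\emph{Step 3: the case $\lambda=1$.} Here $j\in\mathcal U$. Write $\Psi:=\Psi^1$ and let $y$ be row $j$ of $Y$. The entries
\[
Y_{ij}q-(\Psi y^\#)_i,\qquad i\in V,
\]
are small. Multiply by $Y_{ji}$ and sum over $i$. The row sums of $Y$ are at most $2\Gamma^4$, so $gq-y\Psi y^\#$ is small, where $g:=(Y^2)_{jj}$. Both $q$ and $y\Psi y^\#$ are fixed by $\#$. Hence $(g-g^\#)q$ is small. By (R1) and (R2), $g$ is small, and then so is $y\Psi y^\#$.

On the unit circle, $y^\#=y^*$, and $\Psi$ is an expected periodogram, so it is positive semi-definite. There the Cauchy--Schwarz inequality gives $|(\Psi y^\#)_i|^2\le\Psi_{ii}\,y\Psi y^\#$. By the first bound of Lemma \ref{lem:prod}, $(\Psi y^\#)_i$ is small. Thus $Y_{ij}q$ is small, and so is $Y_{ij}$.

\emph{Step 4: the two loops.} If $k\in\hat{\mathcal U}$, all residuals of $\hat\Pi_k$ are small. By Steps 2 and 3 every column of $Y$ is small, and so is $\hat\Pi_k-\Pi_k=GYM$.

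Let $k\notin\hat{\mathcal U}$. For $j\in\hat{\mathcal U}$, the product
\[
\bar\Pi_k\hat\Pi_j=\bar\Pi_k(\hat\Pi_j-\Pi_j)+(\bar\Pi_k-\Pi_k)\Pi_j
\]
is small. With (\ref{eq:feas}), this shows that the minimum in the second loop is small. Take $X=\hat\Pi_k$. For $j\in\hat{\mathcal U}$, $X\Pi_j$ is then small, and so is $YD_j=MX\Pi_jG$. For $j\notin\hat{\mathcal U}$ we have $j\notin\mathcal U$, so Step 2 applies. Again $\hat\Pi_k-\Pi_k$ is small.

Since $2\Gamma/\gamma\le\eta^{-1/\kappa}$, all errors are at most $\eta^{c-C/\kappa}\le\eta^{2/\kappa}<\beta/(2\Gamma)$ for $\kappa$ large. Finally, $M\Pi_k\ee_j=M_{kj}\ee_k$. Thus, for $j\neq k$, $\nn{\Pi_k\ee_j}$ is at least $\beta/\Gamma$ if $j\to k$ is an edge, and zero otherwise. The threshold separates the two cases.
\end{proof}

\begin{remark}
An unconfounded node satisfies (B2) if the average variance of its input over the record is at least $\gamma$. For a cyclostationary input of period $T$, fix a lag $\tau$ and write $R_{jj}(t+\tau,t)=\sum_{\mu^T=1}c_\mu\mu^t$. Suppose $|c_\mu|\ge2\gamma$ for some $\mu\ne1$. Let $N\geq T$ and take the $\lambda$ nearest to $\mu$, so that $\lambda\neq1$. The average of $c_\mu(\mu/\lambda)^t$ over the record has modulus at least $4\gamma/\pi$. A root $n$ places away from $\mu$ enters with weight at most $T/(nN)$. By Parseval's identity, the other roots and the ends of the record contribute at most $C\Gamma T/N$. So (B2) holds once $N\ge C\Gamma T/\gamma$.

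For fixed $r,\Gamma,\beta,\gamma$, the algorithm therefore needs $O(T+\log(m/\delta))$ samples, where $T$ is the largest individual period and is not supplied. By comparison, the lifted Welch estimate in \cite{doddi19} is singular with fewer than $mT$ segments, so it needs at least $mT^2$ samples, with $T$ a common period of all inputs.
\end{remark}

\section{Results}
Both examples below are exact calculations with $T=2$ and $a_{1,i}=a_{0,i}=1$. Lifting turns a scalar filter $f$ into a $2\times2$ transfer matrix $[f]$, and it respects sums, products and adjoints. In particular $[\zeta]^*=-[\zeta]$. We omit the single frequency at which the bilinear transform is singular.

\subsection{A True Edge That Is Pruned}
Take an RC triangle with $b_{12}=b_{21}=1$ and $b_{13}=b_{31}=b_{23}=b_{32}=4$, so that $S_1=S_2=\zeta+6$. Let the inputs be white and uncorrelated. The variances of $p_1$ and $p_2$ are $1$, and that of $p_3$ alternates between $1$ and $1/2$. The $(1,2)$ block of the lifted inverse PSD is
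\[
-[S_1]^*-[S_2]+16\diag(1,2)=\diag(4,20).
\]
It is positive definite and constant. The sign test of \cite{doddi19} and the constant phase test of \cite{doddi20} both delete the true edge between nodes $1$ and $2$. With $a_{0,i}=0$ the block is $\diag(6,22)$, and the same happens. In both versions (A1)--(A3) hold, so Theorem \ref{thm:main} recovers all six directed edges.

\subsection{A Common Stationary Disturbance}
Take three uncoupled nodes with $p_i=n_i+v$, where $n_1,n_2,n_3,v$ are white and uncorrelated. Let $v$ have unit variance, and let the variance of each $n_i$ alternate between $1$ and $1/2$. With $\Sigma:=\diag(1,1/2)$, each off-diagonal block of the lifted inverse PSD is
\[
\tfrac13[\zeta+1]^*\big((\Sigma+3I)^{-1}-\Sigma^{-1}\big)[\zeta+1].
\]
This is negative definite, so the algorithm of \cite{doddi19} returns the complete graph. Theorem \ref{thm:main} returns the empty graph, although the three inputs are correlated and have identical statistics.

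\section{Conclusions}
Under (A1)--(A3), the output correlations determine the directed graph and the edge dynamics for every value of the parameters. Nonstationarity makes this possible in the presence of arbitrary stationary correlations, and Theorems \ref{thm:sharp} and \ref{thm:two} say at which nodes it is needed. A convex program recovers the graph from a single record without an estimate of the period.

The finite sample result is proved only for stable networks with Gaussian inputs, and it does not cover the setting of Theorem \ref{thm:two}. We have not optimized the exponent $\kappa$ or tested the algorithm numerically. These points remain for future work.

\section{Appendix}
\noindent Lemma \ref{lem:ann}

\begin{proof}
After clearing denominators we may assume that $q=\sum q_{ab}z^{-a}w^{-b}$ is a nonzero Laurent polynomial and that $qK=0$ pointwise. Put
\[
\sigma(t,\omega):=\sum_\tau K(t+\tau,t)e^{-\iota\omega\tau}.
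\]
By short memory, $\sigma$ is bounded, and it is continuous in $\omega$ uniformly in $t$. The equation $qK=0$ becomes
\[
\sum_{a,b}q_{ab}e^{-\iota\omega(a-b)}\sigma(t-b,\omega)=0 .
\]
For fixed $\omega$ this is a linear recurrence in $t$, with characteristic function $\lambda\mapsto q(e^{\iota\omega},\lambda e^{-\iota\omega})$. It is nontrivial for all but finitely many $\omega\in[0,2\pi)$. For these $\omega$, boundedness on $\mathbb Z$ forces
\[
\sigma(t,\omega)=\sum_\lambda c_\lambda(\omega)\lambda^t,
\]
a finite sum over the characteristic roots of modulus one.

The set of $\omega$ for which $\sigma(\cdot,\omega)$ is nonzero is open and nonempty. If $K$ is not Toeplitz, the same holds for the set where it is nonconstant. So $c_\lambda(\omega_0)\ne0$ for some $\lambda$ and some nonexceptional $\omega_0$, with $\lambda\ne1$ in the second case. Since $c_\lambda(\omega)=\lim_n\frac1n\sum_{t=1}^n\sigma(t,\omega)\lambda^{-t}$, uniform continuity gives $c_\lambda(\omega)\ne0$ for all $\omega$ near $\omega_0$. Hence $q(z,\lambda/z)$ vanishes on an arc, and therefore identically.
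\end{proof}

\medskip\noindent Lemma \ref{lem:prod}

\begin{proof}
The coefficients satisfy $|f_n|\le\min(\|f\|_\infty,r^{-|n|})\le\|f\|_\infty^{1/2}r^{-|n|/2}$. Summing gives the first bound.

For the second, assume $f,g\ne0$. The function $f$ is analytic and bounded by one on $1/r<|z|<r$, so $-\log|f|$ is nonnegative and superharmonic there. Its mean $\mu_f(\varrho)$ over $|z|=\varrho$ is nonnegative and concave in $\log\varrho$. Hence $\mu_f(\sqrt r)\ge\mu_f(1)/2$. The Poisson kernel of the annulus $r^{-1/2}<|z|<r^{1/2}$, between a point of the unit circle and a point of the outer boundary, is bounded below by a positive constant depending on $r$. So for $|z_0|=1$,
\[
-\log|f(z_0)|\ge c\,\mu_f(\sqrt r)\ge\tfrac c2\,\mu_f(1).
\]
The same holds for $g$, and $\mu_f(1)+\mu_g(1)\ge-\log\|fg\|_\infty$. Therefore $\|f\|_\infty\|g\|_\infty\le\|fg\|_\infty^{c/2}\le\nn{fg}^{c/2}$. Now apply the first bound to $f$ and $g$.
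\end{proof}

\medskip\noindent Lemma \ref{lem:est}

\begin{proof}
We have $R_x(s,t)=\sum_{a,b\ge0}G_aR_u(s-a,t-b)G_b'$. So the entries of $R_x$ satisfy the weighted bound in (B1) with $\Gamma^3$ in place of $\Gamma$. Note also that $1/N\le2\eta$. There are four errors to bound.

\emph{Off-diagonal input terms.} Let $i\ne j$ and $\lambda\ne1$. The coefficient of $z^{-\tau}$ in $\mathcal P^\lambda R_{ij}$ is $R_{ij}(\tau,0)/N$ times a sum of $\lambda^{-t}$ that omits at most $|\tau|$ of the indices $1,\dots,N$. The complete sum is zero. Hence $\nn{\mathcal P^\lambda R_u-\Psi^\lambda}\le C\Gamma/N$.

\emph{Ends of the record.} Shifting the square $\{1,\dots,N\}^2$ by $(a,b)$ changes it only within $2a$ rows and $2b$ columns. Each row or column of a kernel $R_{ij}$ has absolute sum at most $\Gamma$. So $\mathcal P^\lambda(z^{-a}w^{-b}R_{ij})$ and $z^{-a}(\lambda/z)^{-b}\mathcal P^\lambda R_{ij}$ differ by at most $2(a+b)\Gamma/N$ in the norm $\nn{\cdot}$. Summing against $G_a$ and $G_b'$, with $a+b\le Cr^{a+b}$, gives
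\[
\nn{\mathcal P^\lambda R_x-G(\mathcal P^\lambda R_u)G^\#}\le C\Gamma^3/N .
\]

\emph{Truncation.} The lags beyond $L$ give $\nn{\mathbb E\hat\Phi^\lambda-\mathcal P^\lambda R_x}\le\Gamma^3r^{-L}\le\Gamma^3\eta$.

\emph{Fluctuation.} The real or imaginary part of one coefficient of one entry of $\hat\Phi^\lambda$ has the form $\frac1N\sum_t\theta_tx_i(t+\tau)x_j(t)$ with $|\theta_t|\le1$. This is a quadratic form of operator norm at most $1/(2N)$ in a Gaussian vector of length at most $2N$, whose covariance has norm at most $2\Gamma^3$. It is therefore a combination of at most $2N$ independent $\chi^2_1$ variables with weights of modulus at most $\Gamma^3/N$. By Bernstein's inequality, for $\nu\le1$ it deviates from its mean by more than $\Gamma^3\nu$ with probability at most $2e^{-cN\nu^2}$.

Take $\nu=\eta/(2L+1)$. Then $\nn{\hat\Phi^\lambda-\mathbb E\hat\Phi^\lambda}\le2\Gamma^3\eta$ for all $\lambda$, except with probability
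\[
4m^2(2L+1)N\exp\big(-cN\eta^2/(2L+1)^2\big).
\]
Put $n:=N\eta^3\ge\log(2m/\delta)\ge\log2$. Since $L\le C\log(1/\eta)$, this probability is at most $m^2e^{-2n}\le\delta$ once $\eta$ is below a constant depending on $r$. Adding the four errors proves the lemma.
\end{proof}

\end{document}
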